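# What Are Side Observations Worth in Restless Rising Concave Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *restless rising concave* bandit, the expected reward of each of $K$ arms is a non-decreasing concave function of time. Migali et al. (2025) proved that the regret over $T$ rounds is $\Omega(K^{2/5}T^{3/5})$. We ask how much of this cost comes from observing only the pulled arm, and we give answers that are tight up to logarithmic factors. With an undirected *feedback graph* $G$ and a long horizon, the minimax regret is $\widetilde\Theta(Q(G)^{1/5}T^{3/5})$, where $Q(G)$ is the largest sum of squared class sizes in a proper coloring of $G$. Hence the independence number, which governs the stationary and adversarial problems, does not determine the rate. Under *full information*, the minimax regret is $\widetilde\Theta(\min\{K^{1/5}T^{3/5},T^{2/3}\})$, so it grows polynomially in $K$ although every reward is revealed. When the learner *chooses* $b$ arms to observe per round, we determine the minimax regret at every horizon. For long horizons it is $\widetilde\Theta((K+K^2/b^2)^{1/5}T^{3/5})$, so $\sqrt K$ observations per round are as good as all $K$.

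## 1 Introduction

Rising bandits (Heidari et al., 2016; Metelli et al., 2022) model a choice among options that improve with diminishing returns. In the *restless* version, an option improves whether or not it is chosen. A typical example is the selection of one of $K$ predictors that are all being trained on a common stream of data. For this setting, Migali et al. (2025) proved a regret lower bound of order $K^{2/5}T^{3/5}$ and an upper bound of order $\widetilde{\mathcal O}(T^{7/11})$.

In such applications, the learner can often score some of the predictors that it did not deploy. Online learning has two standard models for this. In a *feedback graph* (Mannor and Shamir, 2011), pulling an arm also reveals the rewards of its neighbors. With *chosen observations*, also called limited advice (Seldin et al., 2014), the learner decides which $b$ rewards to see.

| Feedback | Stationary (known) | Rising concave (**this work**) |
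|---|---|---|
| Bandit | $\sqrt{KT}$ | $K^{2/5}T^{3/5}$ (lower bound by Migali et al., 2025) |
| Full information | $\sqrt T$ | $K^{1/5}T^{3/5}$ |
| Graph $G$ with independence number $\alpha$ | $\sqrt{\alpha T}$ | $Q(G)^{1/5}T^{3/5}$ |
| $b$ chosen observations | $\sqrt{KT/b}$ | $(K+K^2/b^2)^{1/5}T^{3/5}$ |

Table 1: Minimax regret for long horizons, up to logarithmic factors.

**Motivation.** In stationary problems, side observations replace $K$ with an effective number of arms, either $\alpha$ or $K/b$. The same substitution works for piecewise stationary rewards on graphs (Lu et al., 2021), and it suggests the rate $\alpha^{2/5}T^{3/5}$ here. However, concavity is a constraint on each arm separately. An arm starts with a limited slope and spends part of it whenever it bends. In the hard instances of Migali et al. (2025), all arms spend their slopes simultaneously. They could instead take turns.

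> **Question 1**: Which property of a feedback graph determines the minimax regret of rising concave bandits?

> **Question 2**: How many observations per round does a learner need in order to do as well as with full information?

**Original Contribution.** To our knowledge, neither question has been studied. We answer both up to logarithmic factors (Table 1).

- In Section 3, we build instances in which groups of arms take the lead one after another. On a graph, the groups are the classes of a coloring. This gives a lower bound in terms of $Q(G)$ (Theorem 3.2), and a lower bound for chosen observations (Theorem 3.3).
- In Section 4.1, we match the first bound with an index policy that knows neither the graph nor the variation budget (Theorem 4.4). This answers **Question 1**. The edgeless case shows, as a by-product, that the lower bound of Migali et al. (2025) is tight up to logarithmic factors.
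- In Section 4.2, we match the second bound at every horizon (Theorem 4.6). For long horizons, the answer to **Question 2** is $\widetilde\Theta(\sqrt K)$.

Appendix A covers related works and the ideas that we borrow. Appendices B and C contain the proofs.

## 2 Setting

There are $K\ge2$ arms and $T\ge2$ rounds. We write $[\![s,e]\!]=\{s,\dots,e\}$ and $[\![n]\!]=[\![1,n]\!]$. The reward $X_{i,t}$ of arm $i$ in round $t$ has mean $\mu_i(t)\in[0,1]$ and is $\sigma$-subgaussian, with $\sigma\ge1$. Reward vectors of different rounds are independent.

**Rising Concave Bandits.** We use the class of Migali et al. (2025). The increments $\gamma_i(t):=\mu_i(t+1)-\mu_i(t)$ are non-negative and non-increasing, and $\sum_{t<T}\max_i\gamma_i(t)\le V_T$ for a budget $V_T>0$. We set $V:=\min\{1,V_T\}$ and $\mu^*(t):=\max_i\mu_i(t)$. Each $\mu_i$, and also $\mu^*$, rises by at most $V$ over $[\![T]\!]$.

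**Learning Problem.** In round $t$, a possibly randomized policy pulls an arm $I_t$ and then observes $X_{i,t}$ for all $i$ in a set $O_t\ni I_t$.

- With a *feedback graph* $G$, which is undirected and has vertex set $[\![K]\!]$, the set $O_t$ consists of $I_t$ and its neighbors.
- With $b\in[\![K]\!]$ *chosen observations*, the policy selects $O_t$ together with $I_t$, subject to $|O_t|\le b$.

The *gap* of arm $i$ in round $t$ is $\mu^*(t)-\mu_i(t)$. The regret is the expected sum of the gaps of the pulled arms. We denote the minimax regret in the two models by $R^*_G$ and $R^*_b$. The rates are expressed through

$$\Phi(x):=\sigma^{4/5}(xV)^{1/5}T^{3/5},\qquad \Psi(x):=\sigma^{2/3}(xV)^{1/3}T^{2/3}.$$

The letter $c$ denotes positive universal constants, and tildes hide powers of $\ln(KT)$.

**Graph Characterization.** Our main graph parameter is

$$Q=Q(G):=\max\Big\{\sum_j|S_j|^2:\ S_1,S_2,\dots\text{ partition }[\![K]\!]\text{ into independent sets}\Big\}.$$

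It satisfies $\max\{K,\alpha^2\}\le Q\le K\alpha$, where $\alpha$ is the independence number. For short horizons we need two more parameters. For $j\in[\![K]\!]$, let $a_j$ be the largest $a$ such that $G$ has $j$ disjoint independent sets of size $a$. Thus $a_1=\alpha$ and $ja_j^2\le Q$. Let $\kappa$ be the size of the largest independent set that a single pull reveals. Finally, define

$$\Gamma_G:=\sigma\sqrt{\alpha T}+\max_{j\in[\![K]\!]}\min\{\Phi(ja_j^2),\Psi(a_j)\},$$

$$\Gamma_b:=\sigma\sqrt{KT/b}+\Phi(K^2/b^2)+\min\{\Phi(K),\Psi(1)\}.$$

## 3 Lower Bounds

### 3.1 A Recipe in Which Arms Take Turns

Fix disjoint groups of arms $S_1,\dots,S_r$, each of size at least two, positive integers $N_j,\Delta_j$, and $\varepsilon>0$. Starting from time $0$, lay out $r$ consecutive *epochs*. Epoch $j$ starts at time $u_j$ and consists of $3N_j$ *windows* of $2\Delta_j$ rounds each. Its *arch* $f_j$ is the piecewise linear interpolation of

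$$f_j(u_j+2\Delta_jw)=2\varepsilon\,w(3N_j-w),\qquad w\in[\![0,3N_j]\!],$$

with the first and last segments extended beyond the epoch. Arms in $S_j$ have mean $\frac12+\frac{Vt}{4T}+f_j(t)$. Arms in no group have mean $\frac12+\frac{Vt}{4T}$.

In each of the $N_j$ middle windows of epoch $j$, at most one arm of $S_j$ also receives a *tent*. The tent vanishes at both ends of the window and rises linearly to height $\varepsilon$ at its center.

The tents are the perturbations of Migali et al. (2025). The arches are the new ingredient. Outside its own epoch, a group moves along a straight line below the leaders and spends no slope.

**Lemma 3.1** (General Lower Bound). *Suppose that, for every $j$, a round in which an arm of $S_j$ is pulled reveals at most $d_j$ arms of $S_j$, and any other round reveals at most $d_jN_j^2$ of them. Suppose also that*

$$6\sum_jN_j\Delta_j\le T,\qquad 12N_j\varepsilon T\le V\Delta_j,\qquad 12d_j\Delta_j\varepsilon^2\le\sigma^2|S_j|\quad\text{for all }j.\tag{1}$$

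*Then the minimax regret is at least $\frac\varepsilon4\sum_jN_j\Delta_j$.*

### 3.2 Specializing the Recipe to Feedback Graphs

We take the groups to be color classes and give class $S_j$ a share of the horizon proportional to $|S_j|^2$.

**Theorem 3.2** (Lower Bound for Feedback Graphs). *Let $G$ be any undirected graph.*

*(a) If $T\ge2^8\sigma^2V^{-2}K^{5/2}Q^{1/2}$, then $R^*_G\ge c\,\Phi(Q)$.*

*(b) For every $T$, we have $R^*_G\ge c\,\kappa^{-1/2}\min\{T,\Gamma_G\}$.*

A horizon condition as in (a) is already needed for the stationary rate $\sqrt{\alpha T}$ (Kocák and Carpentier, 2023).

### 3.3 Specializing the Recipe to Chosen Observations

Here two groupings suffice: a single group containing all arms, and $\lfloor K/2\rfloor$ pairs. The second is hard even under full information.

**Theorem 3.3** (Lower Bound for Chosen Observations). *For every $b$ and $T$, we have $R^*_b\ge c\min\{T,\Gamma_b\}$.*

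## 4 Upper Bounds

Let $L:=\ln(2KT^3)$, $\ell:=1+\log_2T$, and $\beta_m:=\sigma\sqrt{2L/m}$.

### 4.1 Feedback Graphs

**Algorithm.** Fix an arm $i$, a round $t$, and a sample size $m$. Let $A$ be the last $m$ rounds before $t$ in which $i$ was observed, and let $h:=t-\min A$. Let $B$ be the last $m$ rounds in $[\![t-2h]\!]$ in which $i$ was observed. Write $t_A,t_B$ for the average times of the two sets, and $\bar X_A,\bar X_B$ for the average rewards of arm $i$ on them. Define

$$U_i^m(t):=\bar X_A+\rho\,(\bar X_A-\bar X_B)+3\beta_m,\qquad \rho:=\frac{t-t_A}{t_A-t_B}.\tag{2}$$

Since $t-t_A\le h\le t_A-t_B$, we have $0<\rho\le1$. If $A$ or $B$ does not exist, set $U_i^m(t):=+\infty$.

> **Algorithm 1** `Extrapolated UCB`. In round $t$, pull an arm that maximizes $\min_{m\in\{1,2,4,\dots\}}U_i^m(t)$, and record every revealed reward.

**Regret Analysis.** Let $\mathcal G$ be the event that, for every arm and every $m$, the noise in any $m$ consecutive observations of that arm averages to at most $\beta_m$ in absolute value. For a concave function $f$ with increments $\gamma$, define

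$$\operatorname{bend}_f([\![s,e]\!]):=(e-s)\big(\gamma(s)-\gamma(e-1)\big),$$

with value $0$ if $s=e$. Shrinking an interval cannot increase its bend. The bend controls the bias of the index.

**Lemma 4.1.** *On $\mathcal G$, we have $U_i^m(t)\ge\mu_i(t)$. If the index is finite, then also $U_i^m(t)\le\mu_i(t)+6\beta_m+\operatorname{bend}_{\mu_i}([\![\min B,t]\!])$.*

In a stationary problem, many observations of an arm give a good estimate. Here they may all arrive in one short burst, which says little about the slope. We need observations at two well-separated distances from the present, and the next lemma provides them.

**Lemma 4.2** (Two Distances). *Let $H$ be a graph on a set $P\subseteq[\![T]\!]$ with independence number at most $a$. If $|P|>10m\ell a$, then there are $t\in P$ and $h\ge1$ such that $t$ has at least $m$ neighbors in $[\![t-h,t-1]\!]$ and at least $m$ neighbors in $[\![t-2h]\!]$.*

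Together, these lemmas limit how often an observed arm can be overestimated.

**Lemma 4.3.** *Assume $\mathcal G$ and $12\beta_m\le\varepsilon$. Let $W$ be a set of arms that induces a subgraph with independence number at most $a$. Let $P$ be a set of rounds, each labeled with an arm $i_t\in W$ such that $i_t$ and its neighbors are observed in round $t$ and $U^m_{i_t}(t)>\mu_{i_t}(t)+\varepsilon$. Then*

$$|P|\le50m\ell^2\Big(a+\min\Big\{\sqrt{a|W|V/\varepsilon},\ aV/\varepsilon\Big\}\Big).$$

Taking $W=[\![K]\!]$ would give the rate $\Phi(K\alpha)$. To reach $\Phi(Q)$, we apply the lemma separately to parts of a greedy coloring.

**Theorem 4.4** (Upper Bound for Feedback Graphs). *For every $G$ and $T$, Algorithm 1 has regret $\widetilde{\mathcal O}(\Gamma_G)$.*

If $T\ge\sigma^2\alpha/V^2$, then $\sigma\sqrt{\alpha T}\le\Phi(\alpha^2)$, and so $\Gamma_G\le2\Phi(Q)$. Under the condition of Theorem 3.2(a), we therefore obtain

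$$R^*_G=\widetilde\Theta\big(\sigma^{4/5}\,V^{1/5}\,Q(G)^{1/5}\,T^{3/5}\big).$$

For graphs with bounded $\kappa$, such as disjoint unions of cliques, line graphs and unit disk graphs, we obtain $R_G^*=\widetilde\Theta(\min\{T,\Gamma_G\})$ at every horizon.

### 4.2 Chosen Observations

**Algorithm.** We round $T$ up to a power of two, treating the means as constant in the added rounds. If $b<\ell$, we run Algorithm 1 and observe only the pulled arm. Otherwise, we divide the observations among $\ell$ time scales.

> **Algorithm 2** `Nested Shortlists`. Let $b':=\lfloor b/\ell\rfloor$. Each level $k\in[\![0,\ell-1]\!]$ cuts the horizon into windows of $2^k$ rounds and does the following in each window.
>
> 1. Compute (2) for every arm, with $m=1$ and bonus $3\beta_{2^k}$. Here the windows of level $k$ play the role of rounds, and the window averages recorded by level $k$ play the role of observations.
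> 2. Shortlist $b'$ arms with the largest indices. Observe them throughout the window and record their averages.
> 3. Restart exponential weights with rate $\zeta=\sqrt{L/(\sigma^22^k)}$. The experts are the shortlisted arms and, if $k\ge1$, the recommendation of level $k-1$. In each round, sample an expert and recommend its arm.
>
> In each round, pull the arm recommended by level $\ell-1$.

Every recommended arm is on a current shortlist. Hence all rewards needed for the updates are observed, and $|O_t|\le b$.

**Regret Analysis.** A shortlist can fail for two reasons. Either no arm stays nearly optimal during the window, or such an arm is displaced by $b'$ overestimated arms. Lemma 4.3 makes the second failure rarer as $b$ grows. The first does not depend on $b$, which explains why extra observations eventually stop helping.

Call an interval *$\varepsilon$-unstable* if no arm has gap at most $\varepsilon$ throughout it.

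**Lemma 4.5.** *A family of disjoint $\varepsilon$-unstable intervals has at most $\min\{5\ell(1+\sqrt{KV/\varepsilon}),\,V/\varepsilon\}$ members.*

The proof uses the fact that $\sum_i\mu_i-\mu^*$ is concave, although $\mu^*$ need not be.

**Theorem 4.6** (Upper Bound for Chosen Observations). *For every $b$ and $T$, the policy above has regret $\widetilde{\mathcal O}(\Gamma_b)$. Consequently, $R_b^*=\widetilde\Theta(\min\{T,\Gamma_b\})$. In particular, if $T\ge\sigma^2K^3/V^2$, then*

$$R_b^*=\widetilde\Theta\big(\sigma^{4/5}\,V^{1/5}\,(K+K^2/b^2)^{1/5}\,T^{3/5}\big).$$

## 5 Discussion and Conclusions

We determined the value of side observations in rising concave bandits. Three consequences, stated for $\sigma=V=1$, have no stationary counterpart.

First, *the number of arms is costly even under full information*. The rate is $\min\{K^{1/5}T^{3/5},T^{2/3}\}$. With $T^{1/3}$ arms, the exponent $2/3$ of problems without concavity reappears.

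Second, *the independence number does not determine the rate*. Let $K=n^2$. A disjoint union of $n$ cliques of size $n$ has $Q=K^{3/2}$. One clique together with $n-1$ isolated vertices has $Q<2K$. The two graphs have the same size, independence number, clique cover number and domination number. Their long-horizon regrets differ by a factor $\widetilde\Theta(K^{1/10})$.

Third, *choosing the observations is polynomially better than fixing them*. A graph that reveals at most $b$ rewards per round is $b$-colorable, so it has $Q\ge K^2/b$. Such a graph needs $b=\widetilde\Omega(K)$ to match full information at long horizons, whereas $\sqrt K$ chosen observations suffice.

We leave open the exact logarithmic factors, the short-horizon rate for graphs with large $\kappa$, and the case of directed graphs.

## A Related Works

**Rising and Restless Bandits.** The closest work is Migali et al. (2025). Their window-by-window lower bound, which builds on Besbes et al. (2014), is the starting point of Section 3. Optimism through linear extrapolation is due to Heidari et al. (2016) and Metelli et al. (2022). Minimizing an index over sample sizes comes from Seznec et al. (2020). The exponent $3/5$ also arises for twice differentiable rewards (Jia et al., 2023; Suk, 2024). Levy et al. (2026) give separate switching budgets to different classes of arms. All these works use bandit feedback. In Genalti et al. (2024), a graph determines which arms evolve after a pull, rather than which are observed.

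**Side Observations.** The rate $\sqrt{\alpha T}$ is due to Mannor and Shamir (2011) and Alon et al. (2017). We borrow their device of making pulls outside an independent set too costly to be worth their information. Lykouris et al. (2020) analyze stationary UCB by arranging its pulls into independent sets, and Lemma 4.2 extends this idea to account for the times of the observations. Lu et al. (2021) obtain regret $\widetilde{\mathcal O}(\sqrt{\alpha ST})$ for a known number $S$ of changes. The rate $\sqrt{KT/b}$ is due to Seldin et al. (2014). Combining expert algorithms across time scales, as Algorithm 2 does, is an established technique (e.g., Daniely et al., 2015; Braverman et al., 2026).

**The Parameter $Q$.** The quantity $(Q-K)/2$ is the optimum of the maximum edge clique partition problem on the complement of $G$. Dessmark et al. (2006) study this problem and its greedy approximation. Our algorithms never compute $Q$.

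## B Lower Bounds

All instances in this appendix have independent Gaussian noise of variance $\sigma^2$.

### B.1 Proof of Lemma 3.1

We begin with a standard testing bound.

**Lemma B.1.** *Let $S$ be a set of at least two arms, all optimal throughout an interval $J$ in an instance $\nu_0$. For $i\in S$, obtain $\nu_i$ by adding $\tau:J\to[0,\varepsilon]$ to the mean of arm $i$. Let $Y$ count the observations of arms of $S$ during $J$. If $\mathbb E_0Y\le\sigma^2|S|/(4\varepsilon^2)$, then for some $i\in S$ the regret during $J$ under $\nu_i$ is at least $\frac14\sum_{t\in J}\tau(t)$.*

*Proof.* Let $Y_i$ count the observations of $i$ during $J$. By the chain rule, the laws of the history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\varepsilon^2\mathbb E_0Y_i/(2\sigma^2)$. For $t\in J$, the inequalities of Pinsker and Jensen give

$$\frac1{|S|}\sum_{i\in S}\mathbb P_i(I_t=i)\le\frac1{|S|}+\frac\varepsilon{2\sigma}\sqrt{\frac{\mathbb E_0Y}{|S|}}\le\frac34.$$

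Under $\nu_i$, every arm other than $i$ has gap at least $\tau(t)$. Summing over $t$ and averaging over $i$ proves the claim. ∎

*Proof of Lemma 3.1.* We first check that the instances belong to the class. The epochs fit in the horizon by the first condition in (1). In window $w$ of epoch $j$, the arch has slope $(3N_j-2w+1)\varepsilon/\Delta_j$. Consecutive slopes thus drop by $2\varepsilon/\Delta_j$. A tent adds slope $\varepsilon/\Delta_j$ in the first half of a window and subtracts it in the second half. Hence any choice of tents preserves concavity.

An arch with tents has slopes of absolute value at most $3N_j\varepsilon/\Delta_j\le V/(4T)$, and it vanishes at $u_j\in[0,T]$. All increments of the means therefore lie in $[0,V/(2T)]$, and all means lie in $[1/4,1]$.

Now fix a policy. We choose the tents in chronological order, noting that later choices do not affect the regret in earlier windows. Consider a middle window of epoch $j$, and let $\nu_0$ contain only the tents chosen so far. In this window, $f_j\ge4\varepsilon N_j^2$ and all other arches are non-positive. So the arms of $S_j$ are optimal, and all other arms have gap at least $4\varepsilon N_j^2$. Let $Z$ count the pulls outside $S_j$ in the window.

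If $\mathbb E_0Z\ge\Delta_j/N_j^2$, we add no tent, and the regret in the window is at least $4\varepsilon\Delta_j$. Otherwise,

$$\mathbb E_0Y\le2\Delta_jd_j+d_jN_j^2\,\mathbb E_0Z\le3d_j\Delta_j\le\frac{\sigma^2|S_j|}{4\varepsilon^2}.$$

A tent sums to $\varepsilon\Delta_j$ over its window. By Lemma B.1, some choice of tent gives regret at least $\varepsilon\Delta_j/4$ there. Summing over the middle windows completes the proof. ∎

### B.2 Proofs of Theorems 3.2 and 3.3

**Lemma B.2** (Equal Groups). *Suppose that there are $r$ disjoint groups of size $a\ge2$, and that every round reveals at most $d\le a$ arms of each group. With $x:=a/d$, the minimax regret is at least*

$$c\min\big\{T,\ \sigma\sqrt{xT}+\min\{\Phi(rx^2),\Psi(x)\}\big\}.$$

*Proof.* Put $\theta:=\sigma\sqrt{x/T}$ and $y:=(V/\theta)^{2/3}$. Then

$$\sigma\sqrt{xT}=T\theta,\qquad\Phi(rx^2)=T\theta\,r^{1/5}y^{3/10},\qquad\Psi(x)=T\theta\,y^{1/2}.\tag{3}$$

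Apply Lemma B.1 to one group, with $J=[\![T]\!]$, all means equal to $1/2$, and $\tau\equiv\varepsilon=\min\{1,\theta\}/2$. Since $Y\le dT$, this gives the lower bound $T\min\{1,\theta\}/8$. By (3), this suffices when $y<3$.

For $y\ge3$, use only $r':=\min\{r,\lfloor y\rfloor\}$ groups in Lemma 3.1, with

$$N:=\lfloor(y/r')^{3/5}\rfloor\ge1,\qquad\Delta:=\Big\lfloor\frac T{6r'N}\Big\rfloor,\qquad\varepsilon:=\frac{\theta\sqrt{r'N}}{144}.$$

We have $6r'N\le6y\le y^3\le T$, so $\Delta\ge T/(12r'N)$. The first condition in (1) is immediate. The other two follow from

$$\frac{12N\varepsilon T}\Delta\le\theta\,(r')^{3/2}N^{5/2}\le\theta y^{3/2}=V,\qquad12d\Delta\varepsilon^2\le dT\theta^2=\sigma^2a.$$

The regret is thus at least $\varepsilon T/48\ge cT\theta\,(r')^{1/5}y^{3/10}$. Since $r'\ge\min\{r,y\}/2$, this is at least $c\min\{\Phi(rx^2),\Psi(x)\}$. Averaging the two lower bounds proves the claim. ∎

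In any feedback model, we may use $\lfloor K/2\rfloor$ pairs with $d=2$. The minimax regret is therefore always at least

$$c\min\big\{T,\ \sigma\sqrt T+\min\{\Phi(K),\Psi(1)\}\big\}.\tag{4}$$

*Proof of Theorem 3.3.* Apply Lemma B.2 with $r=1$, $a=K$ and $d=b$. By (3), $\Phi(x^2)\le\max\{\sigma\sqrt{xT},\Psi(x)\}$. Hence $R_b^*\ge c\min\{T,\sigma\sqrt{KT/b}+\Phi(K^2/b^2)\}$. Average this bound with (4). ∎

*Proof of Theorem 3.2(b).* Fix $j$. If $a_j\ge2$, apply Lemma B.2 to $j$ disjoint independent sets of size $a_j$, with $d=\min\{\kappa,a_j\}$. If $a_j=1$, use (4). In both cases,

$$R_G^*\ge c\,\kappa^{-1/2}\min\big\{T,\ \sigma\sqrt{a_jT}+\min\{\Phi(ja_j^2),\Psi(a_j)\}\big\}.$$

Average this bound for $j=1$ and for the $j$ that attains the maximum in $\Gamma_G$. ∎

*Proof of Theorem 3.2(a).* Since $Q\ge K$, the hypothesis gives $T\ge2^8\sigma^2K^3/V^2$. Hence $\Phi(K)\le\Psi(1)\le T$, and (4) settles the case $Q\le4K$.

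Let $Q>4K$. Take a coloring that attains $Q$, and keep the classes of size $s_j\ge Q/(2K)>2$. The discarded classes contribute at most $Q/2$, so the kept ones satisfy $Q/2\le\sum_js_j^2\le Q$. Set

$$z:=\Big(\frac{V^2T}{\sigma^2Q^3}\Big)^{1/5},\qquad N_j:=\lfloor zs_j\rfloor,\qquad\Delta_j:=\Big\lfloor\frac{Ts_j}{6zQ}\Big\rfloor,\qquad\varepsilon:=\frac V{144z^2Q}.$$

The hypothesis gives $z^2\ge8K/Q\ge4/s_j$, so $N_j\ge zs_j/2\ge\sqrt{s_j}$. As each class is independent, the feedback condition of Lemma 3.1 holds with $d_j=1$. Moreover, $z\le T^{1/5}$ gives $Ts_j/(6zQ)\ge T^{4/5}/(12K)\ge1$, so $\Delta_j\ge Ts_j/(12zQ)$. We can now check (1):

$$6\sum_jN_j\Delta_j\le\frac TQ\sum_js_j^2\le T,\qquad\frac{12N_j\varepsilon T}{\Delta_j}\le144z^2Q\varepsilon=V,\qquad12\Delta_j\varepsilon^2\le\frac{2\sigma^2s_j}{144^2}.$$

Finally, $\sum_jN_j\Delta_j\ge T/48$ and $\varepsilon T=\Phi(Q)/144$. Lemma 3.1 gives the claim. ∎

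## C Upper Bounds

### C.1 Concentration and Proof of Lemma 4.1

Fix an arm and integers $q,m$, and consider the observations of that arm numbered $q+1,\dots,q+m$. Whether round $t$ supplies one of them is decided before the rewards of round $t$ are drawn. By the usual exponential supermartingale, the sum of their noise terms is $\sigma\sqrt m$-subgaussian. It thus exceeds $m\beta_m$ in absolute value with probability at most $2e^{-L}$. A union bound over at most $KT^2$ choices gives $\mathbb P(\mathcal G)\ge1-1/T$.

*Proof of Lemma 4.1.* For a function $f$, let $\Lambda f:=(1+\rho)f_A-\rho f_B-f(t)$, where $f_A$ and $f_B$ are its averages on $A$ and $B$. On $\mathcal G$, the noise in (2) is at most $(1+2\rho)\beta_m\le3\beta_m$ in absolute value. It therefore suffices to show that $0\le\Lambda\mu_i\le\operatorname{bend}_{\mu_i}([\![\min B,t]\!])$. By the choice of $\rho$, the functional $\Lambda$ vanishes on affine functions.

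Subtract from $\mu_i$ the line that agrees with it at $\max B$ and $t$. The difference is non-negative on $A$, non-positive on $B$, and zero at $t$. Hence $\Lambda\mu_i\ge0$.

Now subtract instead the line that agrees with $\mu_i$ at $t-1$ and $t$. At $u\in[\![\min B,t]\!]$, the difference equals $-\sum_{v=u}^{t-1}(\gamma_i(v)-\gamma_i(t-1))$. It lies between $-\operatorname{bend}_{\mu_i}([\![\min B,t]\!])$ and $0$, and it vanishes at $t$. Since $\rho\le1$, the upper bound follows. ∎

### C.2 Proof of Lemma 4.2

Suppose that no such $t$ and $h$ exist. If $t\in P$ has at least $m$ earlier neighbors, let $h_t$ be its distance to the $m$-th latest one, and let $g_t$ be the power of two with $g_t\le h_t<2g_t$. Otherwise, let $g_t:=1$. In both cases, $t$ has fewer than $m$ earlier neighbors at distance less than $g_t$. By our supposition, it also has fewer than $m$ earlier neighbors at distance more than $4g_t$.

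Group the elements of $P$ by the value of $g_t$ and by the residue of $\lfloor t/g_t\rfloor$ modulo $5$. There are at most $5\ell$ groups. Within a group with $g_t=g$, any two elements are at distance less than $g$ or more than $4g$. Each element therefore has at most $2m-2$ earlier neighbors in its group. Coloring greedily in chronological order splits the group into at most $2m$ independent sets. Hence $|P|\le5\ell\cdot2ma$, a contradiction. ∎

### C.3 Proof of Lemma 4.3

We use one partition of time for all arms, and refine it only for the arms that bend.

**Lemma C.1.** *For every $\eta\in(0,1]$, there is a partition $\mathcal J$ of $[\![T]\!]$ into at most $\ell/\eta$ intervals with the following properties. For every non-decreasing concave $f$ with $f(T)-f(1)\le v$, and every $\varepsilon>0$:*

*(i) $\sum_{J\in\mathcal J}\operatorname{bend}_f(J)\le\eta v$;*

*(ii) the intervals with $\operatorname{bend}_f(J)>\varepsilon/2$ can be cut into a total of at most $4\eta v/\varepsilon$ intervals with bend at most $\varepsilon/2$.*

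*Proof.* Take the nonempty sets $[\![T]\!]\cap[(1+\eta)^k,(1+\eta)^{k+1})$. Since $\log_2(1+\eta)\ge\eta$, there are at most $\ell/\eta$ of them. Each such interval $[\![s,e]\!]$ has $e-s\le\eta s$. Writing $\gamma$ for the increments of $f$, we get

$$\sum_J\operatorname{bend}_f(J)\le\eta\sum_{u=1}^{T-2}u\big(\gamma(u)-\gamma(u+1)\big)=\eta\sum_{u=1}^{T-2}\big(\gamma(u)-\gamma(T-1)\big)\le\eta v.$$

For (ii), cut $J=[\![s,e]\!]$ into at most $p:=\lceil2\operatorname{bend}_f(J)/\varepsilon\rceil\le4\operatorname{bend}_f(J)/\varepsilon$ intervals of diameter at most $(e-s)/p$. Each has bend at most $\operatorname{bend}_f(J)/p\le\varepsilon/2$. Now sum over $J$ using (i). ∎

*Proof of Lemma 4.3.* We first prove a local claim. Let $J$ be an interval, and let $W'\subseteq W$ induce a subgraph with independence number $a'$. If every arm of $W'$ has bend at most $\varepsilon/2$ on $J$, then at most $10m\ell a'$ rounds of $P\cap J$ have labels in $W'$.

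To see this, join two such rounds when their labels are equal or adjacent in $G$. The resulting graph has independence number at most $a'$. Since $G$ is undirected, arm $i_t$ is observed in every round joined to $t$. If the claim fails, take $t$ and $h$ from Lemma 4.2. The set $A$ in the definition of $U^m_{i_t}(t)$ then exists and satisfies $t-\min A\le h$. Arm $i_t$ also has $m$ observations in $J\cap[\![t-2h]\!]$, so $B$ exists and lies in $J$. Lemma 4.1 gives $U^m_{i_t}(t)\le\mu_{i_t}(t)+\varepsilon$, contradicting $t\in P$.

Now take the partition of Lemma C.1. In each interval, apply the claim jointly to all arms of $W$ whose bend there is at most $\varepsilon/2$. For each remaining arm, apply it with $a'=1$ on the subintervals given by (ii). This yields

$$|P|\le10m\ell\Big(\frac{a\ell}\eta+\frac{4|W|\eta V}\varepsilon\Big).$$

The choice $\eta=\min\{1,\sqrt{a\varepsilon/(|W|V)}\}$ gives $|P|\le50m\ell^2\max\{a,\sqrt{a|W|V/\varepsilon}\}$.

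Alternatively, take $\eta=\min\{1,\varepsilon/(2V)\}$. By (i), no interval needs to be cut, so $|P|\le10m\ell^2a\max\{1,2V/\varepsilon\}$. The smaller of the two bounds proves the lemma. ∎

### C.4 Proof of Theorem 4.4

For $p\ge2$ and $C,\varepsilon>0$, we have

$$\varepsilon\min\{T,C\varepsilon^{-p}\}\le\int_0^\infty\min\{T,Cu^{-p}\}\,du\le2C^{1/p}T^{1-1/p}.\tag{5}$$

For $(p,C)=(2,\sigma^2x)$, $(5/2,\sigma^2\sqrt{xV})$ and $(3,\sigma^2xV)$, the right side equals $2\sigma\sqrt{xT}$, $2\Phi(x)$ and $2\Psi(x)$, respectively.

Color $G$ greedily: let $S_j$ be a maximum independent set of the graph that remains after deleting $S_1,\dots,S_{j-1}$. The sizes are non-increasing, so $|S_j|\le a_j$. For each power of two $j\le K$, let $W_j:=S_j\cup\dots\cup S_{2j-1}$. These sets partition the arms. By greediness, $W_j$ induces a subgraph with independence number at most $a_j$, and $|W_j|\le ja_j$.

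Assume $\mathcal G$. For $\varepsilon\in(0,1]$, let $n_j(\varepsilon)$ count the rounds in which the pulled arm lies in $W_j$ and has gap more than $\varepsilon$. In such a round, optimism and the selection rule give $U^m_{I_t}(t)\ge\mu^*(t)>\mu_{I_t}(t)+\varepsilon$ for every power of two $m$. Take the least such $m$ with $12\beta_m\le\varepsilon$, so that $m\le576\sigma^2L/\varepsilon^2$. Lemma 4.3 gives

$$n_j(\varepsilon)\le\mathcal O(L\ell^2)\,\frac{\sigma^2}{\varepsilon^2}\Big(\alpha+\min\Big\{\sqrt{ja_j^2V/\varepsilon},\ a_jV/\varepsilon\Big\}\Big).$$

Also $n_j(\varepsilon)\le T$. The gaps of the pulls in $W_j$ sum to $\int_0^1n_j(\varepsilon)\,d\varepsilon$, which by (5) is

$$\widetilde{\mathcal O}\big(\sigma\sqrt{\alpha T}+\min\{\Phi(ja_j^2),\Psi(a_j)\}\big).$$

There are at most $1+\log_2K$ sets $W_j$, and the complement of $\mathcal G$ adds at most $1$ to the regret. ∎

### C.5 Proof of Lemma 4.5

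On an interval $[\![s,e]\!]$, an arm that is optimal at $s$ has gap at most $\mu^*(e)-\mu^*(s)$. Thus $\mu^*$ rises by more than $\varepsilon$ on every unstable interval, which gives the bound $V/\varepsilon$.

For the other bound, consider

$$D:=\sum_i\mu_i-\mu^*=\min_i\sum_{j\ne i}\mu_j.$$

This function is non-decreasing and concave, and it rises by at most $KV$. Apply Lemma C.1 with $\eta=\min\{1,\sqrt{\varepsilon/(KV)}\}$. It partitions $[\![T]\!]$ into at most $5\ell(1+\sqrt{KV/\varepsilon})$ pieces on which $D$ has bend at most $\varepsilon/2$.

Take a piece $[\![s,e]\!]$ with $e>s$. Let $i$ be optimal at $s+1$, and let $g:=\mu^*-\mu_i$. The function $g+D=\sum_{j\ne i}\mu_j$ is concave, and $g(s+1)=0\le g(s)$. Writing $\gamma_D$ for the increments of $D$, we obtain for $s<u<e$

$$g(u+1)-g(u)\le g(s+1)-g(s)+\gamma_D(s)-\gamma_D(u)\le\gamma_D(s)-\gamma_D(e-1).$$

Summing gives $g\le\operatorname{bend}_D([\![s,e]\!])\le\varepsilon$ on $[\![s+1,e]\!]$. Every unstable interval must therefore contain the first round of some piece. ∎

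### C.6 Proof of Theorem 4.6

If $b<\ell$, Theorem 4.4 for the edgeless graph gives regret $\widetilde{\mathcal O}(\sigma\sqrt{KT}+\Phi(K^2))=\widetilde{\mathcal O}(\Gamma_b)$. Assume from now on that $b\ge\ell$, so that $b'\ge b/(2\ell)$.

Let $\varepsilon_k:=12\beta_{2^k}$. Call a level-$k$ window *covered* if some arm on its shortlist has average gap at most $2\varepsilon_k$ over the window. This property is determined at the start of the window. Let $M_k$ be the number of uncovered level-$k$ windows. If $\varepsilon_k\ge1$, and in particular if $k=0$, then $M_k=0$.

**Step 1: exponential weights.** Fix a level-$k$ window. Let $p_t$ be the distribution over experts in round $t$, and let $e_t$ be the arm proposed by expert $e$. Condition on the past and on the proposals. Jensen's inequality, subgaussianity and Hoeffding's lemma give

$$\mathbb E\ln\sum_ep_t(e)\exp(\zeta X_{e_t,t})\le\frac{\zeta^2\sigma^2}2+\ln\sum_ep_t(e)\exp(\zeta\mu_{e_t}(t))\le\zeta^2\sigma^2+\zeta\sum_ep_t(e)\mu_{e_t}(t).$$

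Summed over the window, the logarithms on the left telescope to at least $\zeta\sum_tX_{e_t,t}-\ln(K+1)$, for every expert $e$. Hence, conditionally on the history at the start of the window, the expected total gap of level $k$ exceeds that of any expert by at most $L/\zeta+\zeta\sigma^22^k\le\varepsilon_k2^k$.

**Step 2: combining the levels.** For a window $J$, let $r(J)$ be the total gap of its own level's recommendations during $J$. Call $J$ *reached* if all windows of higher levels that contain it are uncovered. This too is determined at the start of $J$.

If a level-$k$ window $J$ is covered, we compare with its good shortlisted arm. Otherwise, we compare with level $k-1$. Step 1 gives

$$\mathbb E\big[r(J)\mathbf 1\{J\text{ reached}\}\big]\le3\varepsilon_k2^k\,\mathbb P(J\text{ reached})+\sum_{J'}\mathbb E\big[r(J')\mathbf 1\{J'\text{ reached}\}\big],$$

where $J'$ ranges over the two halves of $J$, and the sum is empty for $k=0$. The top window is always reached, and at most $2M_k$ windows of level $k-1$ are reached. Since $\varepsilon_{k-1}=\sqrt2\,\varepsilon_k$, the regret is at most

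$$3\varepsilon_{\ell-1}T+5\sum_{k:\,\varepsilon_k<1}\varepsilon_k2^k\,\mathbb EM_k.\tag{6}$$

The first term is $\widetilde{\mathcal O}(\sigma\sqrt T)$.

**Step 3: counting uncovered windows.** There are fewer than $2T$ windows in total. With probability at least $1-4KTe^{-L}\ge1-1/T$, the average noise of every arm in every level-$k$ window is at most $\beta_{2^k}$ in absolute value, for all $k$. Since $2^kM_k\le T$, the failure of this event contributes at most $5\ell$ to (6). Assume that it holds.

Fix $k$, write $\varepsilon:=\varepsilon_k$, and let $\bar\mu_i(w)$ be the average of $\mu_i$ over window $w$. This function of $w$ is non-decreasing and concave, and it rises by at most $V$. The proofs of Lemmas 4.1 and 4.3 use only these properties and the bound on the noise. They therefore apply to the indices of level $k$, with $m=1$ and with $\beta_{2^k}$ in place of $\beta_m$.

Consider an uncovered window $w$ that is not $\varepsilon$-unstable. Some arm $i^\circ$ has gap at most $\varepsilon$ throughout it, and this arm is not shortlisted. By optimism and the shortlisting rule, each of the $b'$ shortlisted arms $i$ has index at least $\bar\mu_{i^\circ}(w)>\bar\mu_i(w)+\varepsilon$. By Lemma 4.3 with the edgeless graph and $W=\{i\}$, this happens to a given arm in at most $50\ell^2(1+\sqrt{V/\varepsilon})$ windows. Adding the unstable windows by Lemma 4.5, we get

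$$M_k\le\frac{50\ell^2K}{b'}\Big(1+\sqrt{V/\varepsilon}\Big)+\min\Big\{5\ell\big(1+\sqrt{KV/\varepsilon}\big),\ V/\varepsilon\Big\}.$$

Finally, $2^k=288\sigma^2L/\varepsilon^2$ and $2^kM_k\le T$. Applying (5) term by term gives

$$\varepsilon_k2^kM_k=\widetilde{\mathcal O}\Big(\sigma\sqrt{KT/b}+\Phi(K^2/b^2)+\min\{\Phi(K),\Psi(1)\}\Big)=\widetilde{\mathcal O}(\Gamma_b).$$

Summing over the $\ell$ levels in (6) proves the upper bound. Theorem 3.3 and the trivial bound $T$ then give $R_b^*=\widetilde\Theta(\min\{T,\Gamma_b\})$.

If $T\ge\sigma^2K^3/V^2$, then $\Phi(K)\le\Psi(1)\le T$ and $\sigma\sqrt{KT/b}\le\Phi(K^2/b^2)\le T$. This gives the last statement of the theorem. ∎
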